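# Extra Seats for Degree-Constrained Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The upper degree-constrained orientation problem schedules each student in two classes on two days, subject to room sizes. We ask how many extra seats per room are needed to attain the LP bound when the program lasts $k$ days. Equivalently, we order the edges of a $k$-uniform hypergraph, subject to bounds on how often each vertex takes each position. The recent proof of the Beck–Fiala conjecture gives $O(\sqrt k)$ extra seats. We show that when the LP schedules every student, $O(k^{1/3}\log^{4/3}k)$ extra seats suffice, whatever the size of the instance. The schedule is found with polynomially many operations on real numbers. The exponent $1/3$ is optimal: for large $k$, $\Omega(k^{1/3})$ extra seats can be necessary, and it is NP-hard to do better even on instances that need none. When the LP may turn students away, the answer is $\Theta(\sqrt k)$.

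## 1 Introduction

Let $(V,E)$ be a $k$-uniform hypergraph with $m$ edges, where $k\ge2$ and parallel edges are allowed. An *orientation of an edge* $e$ is a bijection $\pi:e\to\{1,\dots,k\}$. A *partial orientation* of the hypergraph orients some of its edges, and a *complete orientation* orients all of them. A *room* is a pair $(v,d)$ with $v\in V$ and $1\le d\le k$. Each room has a given nonnegative integer capacity $c(v,d)$. Its *load* is the number of oriented edges with $\pi(v)=d$. An orientation has *excess at most $t$* if no load exceeds its capacity by more than $t$.

For $k=2$ the capacities bound out-degrees and in-degrees, and orienting as many edges as possible with excess 0 is the problem of Gabow [9]. It arose in scheduling a two-day institute. The vertices are disciplines, each taught on both days. An edge is a student, who must attend both chosen disciplines, in either order, or else stay home. General $k$ is the same institute run for $k$ days, and we use the words *discipline*, *student* and *day* accordingly.

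Gabow's algorithm respects the room sizes and admits $3/4$ of the number of students given by the natural LP. An organizer might prefer to bring in a few chairs. How many extra seats per room are needed to admit the full number given by the LP? The question is sharpest when the LP admits everyone. For two days no extra seats are needed in that case, by the theorem of Frank and Gyárfás [8]. We determine, up to a polylogarithmic factor, what replaces that theorem for $k$ days.

### Previous Work

For $k=2$, Gabow [9] proves MAXSNP-hardness and shows that the integrality gap lies between $5/4$ and $4/3$. Cygan and Kociumaka [5] achieve ratio $4/5-\epsilon$ by local search. Neither paper relaxes the capacities. Orientations of hypergraphs in our sense were studied by Caro, West and Yuster [3], with the goal of spreading each vertex evenly over the positions. With arbitrary capacities, complete orientation is a form of class–teacher timetabling [7].

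An oriented edge occupies $k$ rooms, so discrepancy theory applies. The theorem of Beck and Fiala [2], combined with the halving argument of Lovász, Spencer and Vesztergombi [14], gives excess $O(k)$. Guo, Fang and Lu recently proved the Beck–Fiala and Komlós conjectures [10] and gave a corresponding algorithm [11]. This improves the excess to $O(\sqrt k)$, the best previous bound we know for either complete or partial orientations. Their bound is optimal up to a constant factor for general set systems of degree $k$.

Our proofs build on three earlier ideas. Arora, Frieze and Kaplan [1] round a fractional assignment by merging pairs of matchings, after cutting long alternating cycles into short pieces. Their cuts discard edges, which we cannot afford. Section 2.3 adapts the spectral walk of [11]. Section 4 amplifies a set splitting gap by a dense sign matrix, as Charikar, Newman and Nikolov [4] do.

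### Our Results

Our main result is that if the LP has value $m$, there is a complete orientation with excess $O(k^{1/3}\log^{4/3}k)$. It depends on a student's freedom to take the classes in any order. Rounding that uses only assignments of positive LP value needs excess $\Omega(\sqrt k)$ in the worst case. Our algorithm creates new assignments and spreads them thinly over the rooms.

The table gives the worst-case excess needed to orient at least as many edges as the LP value.

| | $k=2$ | large $k$ |
|---|---|---|
| LP value $m$ | 0, by [8] | $\Omega(k^{1/3})$ and $O(k^{1/3}\log^{4/3}k)$ |
| arbitrary LP value | 1, needed on one day only | $\Theta(\sqrt k)$ |

Section 2 proves the main result. Section 3 gives the upper bounds of the second row, which are short deductions from [11] and [13]. Section 4 proves both lower bounds for large $k$. It also shows that beating either one is NP-hard, even when the benchmark is the best integral solution. We do not know whether the factor $\log^{4/3}k$ can be removed.

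Running times charge unit cost for arithmetic, comparison and exponentiation of real numbers, and $k$ is part of the input. Parallel edges are listed individually. We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ denotes the Euclidean or operator norm. We make no attempt to optimize constants.

## 2 The Algorithm for Complete Orientations

### 2.1 Approach

Let (LP) be the following program. For $k=2$ it is the relaxation of [9].

$$\begin{array}{lrcll}
\text{maximize} & \sum_{e\in E} y_e\\
\text{subject to} & \sum_{d\in[k]} x_{evd} &=& y_e & e\in E,\ v\in e\\
& \sum_{v\in e} x_{evd} &=& y_e & e\in E,\ d\in[k]\\
& \sum_{e\ni v} x_{evd} &\le& c(v,d) & v\in V,\ d\in[k]\\
& x\ge 0,\quad y&\le&1.
\end{array}$$

**Theorem 2.1** *If (LP) has value $m$, a complete orientation with excess $O(k^{1/3}\log^{4/3}k)$ exists and can be found in polynomial time.*

It suffices to treat the half-integral case.

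**Lemma 2.2** *There is a number $t=O(k^{1/3}\log^{4/3}k)$ with the following property. Let $(\pi_i,\pi'_i)$ be a list of pairs, where $\pi_i$ and $\pi_i'$ are orientations of an edge $e_i$, and edges may repeat. In polynomial time we can find an orientation $\sigma_i$ of each $e_i$ so that, in every room, the load of $(\sigma_i)$ exceeds the average of the loads of $(\pi_i)$ and $(\pi_i')$ by at most $t$.*

**Proof of Theorem 2.1:** For each $e$ the matrix $(x_{evd})$ is doubly stochastic. Write it as a convex combination of at most $k^2$ orientations of $e$. Let $2^\rho$ be the least power of two that is at least $m(k^2+1)$. Round every coefficient down to a multiple of $2^{-\rho}$, and give the weight lost at $e$ to one orientation of $e$. No fractional load increases by more than 1.

Now do the following for $i=\rho,\dots,1$. All coefficients are multiples of $2^{-i}$, and at each edge an even number of them are odd multiples. Pair up the corresponding orientations, and apply Lemma 2.2 to the list of all pairs. For each pair $(\pi,\pi')$ with output $\sigma$, subtract $2^{-i}$ from the coefficients of $\pi$ and $\pi'$, and add $2^{1-i}$ to that of $\sigma$. All coefficients become multiples of $2^{1-i}$, and no load increases by more than $2^{1-i}t$.

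We end with a complete orientation of excess at most $2t+1$. The number of orientations in use at most doubles in each round, so it stays polynomial. □

The rest of Section 2 proves Lemma 2.2.

Consider a pair $(\pi,\pi')$. A discipline $v$ with $\pi(v)=\pi'(v)$ keeps that day. Every other discipline of the edge gives a *lesson* $p$, with discipline $v(p)=v$, *first day* $f(p)=\pi(v)$ and *second day* $g(p)=\pi'(v)$.

A *ring* is a cyclic sequence of lessons $p_1,\dots,p_q$, with distinct disciplines and distinct first days, such that $g(p_i)=f(p_{i+1})$ for all $i$ modulo $q$. The lessons of a pair partition into rings. We call these the *original rings*. Let $n$ be their total number, which we can assume is positive. Each has at most $k$ lessons.

To *swap* $p_i$ and $p_j$, for $i<j$, is to exchange their second days. This splits the ring into the two rings $p_{i+1},\dots,p_j$ and $p_{j+1},\dots,p_q,p_1,\dots,p_i$. For each of the two lessons $p$, the swap makes one *booking* in the room $(v(p),g(p))$, where $g(p)$ is the new second day.

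Each ring has a *value* in $[-1,1]$, initially 0. The two rings made by a swap inherit the value of the old ring. Write $z_p$ for the value of the ring containing $p$. A ring and its lessons are *live* if the value is not $\pm1$. Only live rings are ever changed.

When no ring is live, we schedule lesson $p$ on day $f(p)$ if $z_p=1$, and on day $g(p)$ if $z_p=-1$. A ring uses the same set of days in either case. So this defines orientations $\sigma_i$.

For a room $r$ and a lesson $p$, set $a_r(p)=1$ if $r=(v(p),f(p))$. Set $a_r(p)=-1$ if $r=(v(p),g(p))$ for the *original* second day of $p$. Otherwise set $a_r(p)=0$. Thus swaps do not change $a_r$. Define
$$\delta_r=\sum_p a_r(p)z_p .$$
A lesson that ends up in room $r$ either has $z_p=a_r(p)$ or was booked into $r$. The average load in Lemma 2.2 counts $1/2$ for every lesson with $a_r(p)\neq0$. Hence at the end
$$\text{load of } r\ \le\ \text{average load of } r\ +\ \delta_r/2\ +\ \text{number of bookings in } r. \tag{1}$$

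We use the parameters
$$A=1+\lfloor\log_{4/3}k\rfloor,\qquad \ell=4\lceil (kA)^{1/3}\rceil^2,\qquad L=128A\ell .$$
Let $S_r$ be the set of live lessons with $a_r(p)\ne0$. These lessons all have the same discipline, so they come from distinct original rings. Call $r$ *large* if $|S_r|>L$, *medium* if $32\le|S_r|\le L$, and *small* otherwise. Let $N$ be the current number of live rings.

The algorithm repeats the following step while $N>0$.

> If more than $N/4$ rooms are large, apply the *splitting rule*, which makes swaps. Otherwise apply the *moving rule*, which changes values.

Section 2.2 shows that each room gets $O(kA^2/\ell+A)$ bookings. Section 2.3 shows that $\delta_r\le O(A\sqrt\ell)$ at the end. Both bounds are $O(k^{1/3}A^{4/3})$, and each rule is applied only polynomially many times. So (1) gives Lemma 2.2.

### 2.2 The Splitting Rule

We use a theorem of Király, Lau and Singh, in the LP-relative form that their proof provides.

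**Theorem 2.3 ([13])** *Let $y$ be a point in the base polytope of a matroid, and let $w$ be a weight vector. Let $\mathcal F$ be a family of subsets of the ground set, with each element in at most $q\ge1$ of them. In polynomial time one can find a base $B$ with $w(B)\ge w\cdot y$ and $|B\cap F|\le\lceil y(F)\rceil+q-1$ for all $F\in\mathcal F$.*

Let $\Delta_v$ be the number of live lessons of discipline $v$. The *level* of $v$ is the least $j\ge0$ with $\Delta_v\le 8^jkL$. Put
$$\ell_j=4^j\ell,\qquad B_j=2^{11+j}kA^2,\qquad T_j=16B_j/\ell_j=2^{15-j}kA^2/\ell .$$
Each application of the rule works with the disciplines of a single level $j$. We call its bookings *$j$-bookings*. A room is *$j$-full* if it has at least $T_j$ of them.

Each lesson also has an integer *age*, initially 0. Ages prevent a few lessons from being offered for swaps over and over. We maintain two invariants:

(I1) every age is less than $A$;

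(I2) for each $j$, the rooms of any one discipline have at most $B_j$ $j$-bookings in total.

We first describe the rule assuming the invariants, and then show it preserves them.

**Lemma 2.4** *If more than $N/4$ rooms are large, we can find $j$ with $\ell_j<k$, and a nonempty set $X$ of live lessons, such that*

*(i) all lessons of $X$ have the same age, and their disciplines have level $j$;*

*(ii) a ring that meets $X$ has at least $\ell_j$ lessons in $X$;*

*(iii) a discipline $v$ that occurs in $X$ and has $\Delta_v\ge k$ has at least $\ell_j$ lessons in $X$.*

**Proof:** A discipline $v$ of level $j$ has at most $8\Delta_v/(8^jL)$ large rooms. For $j=0$ this holds because a live lesson belongs to two sets $S_r$. For $j\ge1$ the stated quantity exceeds $k$.

Suppose that for every level $j$ and every age, at most $2N\ell_j$ live lessons have that level and age. By (I1), the number of large rooms is then at most
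$$\sum_{j\ge0}\frac{8\cdot 2N\ell_jA}{8^jL}=\frac N8\sum_{j\ge0}2^{-j}=\frac N4,$$
a contradiction. So some set $X$ satisfies (i) and has $|X|>2N\ell_j$. There are at most $Nk$ live lessons, so $\ell_j<k$.

As long as a ring violates (ii) or a discipline violates (iii), delete its lessons from $X$. There are $N$ live rings, and at most $N$ disciplines with $\Delta_v\ge k$. Each is treated at most once and costs fewer than $\ell_j$ lessons. So $X$ remains nonempty. □

Take $j$ and $X$ from the lemma, and consider a ring that meets $X$. List its lessons of $X$ in ring order as $q_1,\dots,q_\mu$, and let $s=\lfloor\mu/4\rfloor\ge\ell_j/4$. Its *candidates* are the $s^2$ pairs $(q_a,q_b)$ with $1\le a\le s$ and $2s<b\le3s$. Since $\mu/4<b-a<3\mu/4$, we have the following property.

$(*)$ After a candidate is swapped, each new ring contains at most $3/4$ of the lessons $q_1,\dots,q_\mu$.

A candidate is *allowed* if neither room it would book is $j$-full. By (I2) a discipline has at most $B_j/T_j\le s/4$ rooms that are $j$-full. The second days in a ring are distinct. So each of the $2s$ lessons involved rules out at most $s/4$ candidates, and at least $s^2/2$ candidates are allowed.

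Give the allowed candidates of each ring the uniform distribution. A given lesson is then swapped with probability at most $8/\ell_j$. A given candidate has probability at most $32/\ell_j^2$, and at most one candidate of a ring books a given room.

Apply Theorem 2.3 to these distributions, using the partition matroid whose bases choose one allowed candidate per ring. The family $\mathcal F$ has one set for each room and one for each discipline, consisting of the candidates that make a booking there. Thus $q=4$. Writing $X_v$ for the lessons of $X$ with discipline $v$, we obtain one candidate per ring such that
$$\text{discipline } v \text{ gets at most } 8|X_v|/\ell_j+4 \text{ new bookings}, \tag{2}$$
$$\text{each room of } v \text{ gets at most } 32|X_v|/\ell_j^2+4 \text{ new bookings}. \tag{3}$$

The splitting rule swaps these candidates and adds 1 to the age of every lesson of $X$. It increases the number of rings, so it is applied at most $nk$ times.

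**Lemma 2.5** *The splitting rule preserves (I1) and (I2).*

**Proof:** (I1) Fix a lesson $p$. Let $Y_a$ be the set of lessons that, at some time so far, have had age $a$ while in the same ring as $p$. Then $|Y_0|\le k$.

Consider the applications of the rule in which $X$ has age $a$ and meets the current ring $C$ of $p$. The sets $X\cap C$ for these applications are disjoint subsets of $Y_a$. Rings never merge. So every lesson of $Y_{a+1}$ belongs to one of these sets, and stayed with $p$ in the corresponding swap. Now $(*)$ gives $|Y_{a+1}|\le\frac34|Y_a|$. If $p$ has age $a$ then $1\le|Y_a|\le(3/4)^ak$, so $a<A$.

(I2) Fix $v$ and $j$, and consider the applications at level $j$ with $X_v\ne\emptyset$. By (I1), each lesson belongs to $X$ fewer than $A$ times.

An application with $\Delta_v<k$ gives $v$ at most $|X_v|$ bookings. Fewer than $k$ lessons of $v$ ever take part in such applications. So they contribute at most $kA$ bookings in all.

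An application with $\Delta_v\ge k$ gives $v$ at most $12|X_v|/\ell_j$ bookings, by (2) and Lemma 2.4(iii). When $v$ first has level $j$, at most $8^jkL$ of its lessons are live. Hence the total number of $j$-bookings at $v$ is at most
$$kA+12A\cdot8^jkL/\ell_j=kA+1536\cdot2^jkA^2\le B_j. \qquad\square$$

**Corollary 2.6** *Each room gets at most $2^{17}kA^2/\ell+4A$ bookings.*

**Proof:** A room gets $j$-bookings only in applications that start while it is not $j$-full. By (3), one application adds at most $32\cdot8^jkL/\ell_j^2+4\le T_j+4$. So the room gets at most $2T_j+4$ $j$-bookings. Only levels with $\ell_j<k$ are used, and there are at most $A$ of them. Summing over $j$ gives the bound. □

### 2.3 The Moving Rule

The moving rule keeps $\delta_r=0$ in large rooms and uses a potential function to control medium rooms. The weighted Gram matrix, its diagonal term and the curvature argument below follow Guo, Fang and Lu [11]. We cannot quote their theorem, because our variables split as the algorithm runs. We therefore index the matrix by *original* rings, so that swaps do not affect it. We also use a resolvent in place of their top eigenvalue.

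Let $I$ be the set of original rings that still have a live lesson. Note that $|I|\le N$. Let $b_r\in\{0,1\}^I$ indicate the original rings with a lesson in $S_r$, so $b_r$ has exactly $|S_r|$ ones. Put
$$\theta=\frac1{40\sqrt\ell},\qquad\beta=20\theta^2,\qquad w_0=\frac1{8kL},$$
and note that $2\beta\le\theta$. A medium room has weight
$$w_r=w_0\exp\Big(\theta\delta_r+\beta\sum_{p\in S_r}(1-z_p^2)-\beta L\Big).$$
Define
$$W=\sum_{r\text{ medium}}w_rb_rb_r^T,\qquad M=W+w_0L\sum_{r\text{ large}}\operatorname{diag}(b_r),\qquad \Phi=\mathbf 1^T(\mathrm{Id}-M)^{-1}\mathbf 1 .$$
The matrix $M$ is positive semidefinite and has nonnegative entries. We maintain the invariant

(I3) $\delta_r=0$ for every large room, $\|M\|<1$, and $\Phi\le2n$.

An original ring involves at most $2k$ rooms, so
$$w_0L\sum_{\text{all }r}\operatorname{diag}(b_r)\preceq\tfrac14\,\mathrm{Id}. \tag{4}$$
A medium room with $\delta_r=0$ has $w_r\le w_0$. For such a room the Cauchy–Schwarz inequality gives
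$$w_rb_rb_r^T\preceq w_0L\operatorname{diag}(b_r). \tag{5}$$
So initially $\|M\|\le1/4$ and $\Phi\le4n/3$. A swap changes none of $\delta_r$, $M$ and $\Phi$.

When some values reach $\pm1$ we *update*: we recompute $I$, the sets $S_r$ and the classification of the rooms.

**Lemma 2.7** *If $\|M\|<1$ and all large rooms have $\delta_r=0$, an update increases neither $\|M\|$ nor $\Phi$.*

**Proof:** A room that stays medium keeps its weight, since $1-z_p^2=0$ for the lessons that leave $S_r$.

First shrink the vectors $b_r$, discard the terms of rooms that have become small, and delete the rows and columns that leave $I$. These operations only decrease or delete entries of a nonnegative matrix. So they do not increase $\|M\|$ or $\Phi=\sum_{i\ge0}\mathbf 1^TM^i\mathbf 1$.

Then, for each large room that has become medium, replace its diagonal term by $w_rb_rb_r^T$. By (5) this decreases $M$ in the semidefinite order, and hence also $(\mathrm{Id}-M)^{-1}$. □

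A *direction* is a vector $h\in\mathbf R^N$ indexed by the live rings. Write $h_p$ for its entry at the ring containing $p$. Primes denote derivatives as the values move along $h$, with no update.

**Lemma 2.8** *Suppose (I3) holds and at most $N/4$ rooms are large. In polynomial time we can find a direction $h\ne0$ with $\delta_r'=0$ for all large rooms, $\Phi'=0$ and $\Phi''\le0$.*

**Proof:** It suffices to prove existence. Symmetric Gaussian elimination, applied to the quadratic form $\Phi''$ on the subspace given by the linear conditions, then finds $h$. If no room is medium, $\Phi$ is constant and existence is clear. So assume some room is medium. This makes $N\ge32$.

Let $R=(\mathrm{Id}-M)^{-1}$ and $u=R\mathbf 1$. For each medium room put
$$q_r=w_r(b_r\cdot u)^2,\qquad \alpha_r=\sum_{p\in S_r}(\theta a_r(p)-2\beta z_p)h_p .$$
Then $w_r'=w_r\alpha_r$ and $w_r''=w_r(\alpha_r^2-2\beta\sum_{p\in S_r}h_p^2)$. Hence
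$$\Phi''=\sum_rq_r\Big(\alpha_r^2-2\beta\sum_{p\in S_r}h_p^2\Big)+2(M'u)^TR\,(M'u), \tag{6}$$
where sums over $r$ range over the medium rooms.

Let $F$ be the span of the eigenvectors of $M$ with eigenvalue above $1/2$. By (4), $M\preceq W+\frac14\mathrm{Id}$. So $\dim F$ is at most the number of eigenvalues of $W$ above $1/4$. Therefore
$$\dim F\le4\operatorname{tr}W=4\sum_rw_r|S_r|\le\frac18\sum_rw_r|S_r|^2=\frac18\mathbf 1^TW\mathbf 1\le\frac N8 .$$
Let $U$ be the space of directions with $\delta_r'=0$ for all large rooms, $\Phi'=0$ and $M'u\perp F$. These conditions are linear in $h$, and $\dim U\ge N-N/4-1-N/8\ge N/2$.

Let $C$ be the matrix with columns $\sqrt{w_r}\,b_r$, so $\|C\|^2=\|W\|\le1$. We have $M'u=C\zeta$, where $\zeta_r=\sqrt{w_r}\,\alpha_r(b_r\cdot u)$. So for $h\in U$,
$$(M'u)^TR\,(M'u)\le2\|M'u\|^2\le2\sum_rq_r\alpha_r^2 .$$
Define the quadratic forms $Q(h)=\sum_rq_r\alpha_r^2$ and $D(h)=\sum_rq_r\sum_{p\in S_r}h_p^2$. Then (6) gives $\Phi''\le5Q(h)-2\beta D(h)$ on $U$.

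The form $D$ is diagonal and $Q$ is positive semidefinite. A ring has at most one lesson in each $S_r$, so $Q_{ii}\le(\theta+2\beta)^2D_{ii}\le4\theta^2D_{ii}$. Suppose all $D_{ii}>0$, and rescale coordinates to make $D$ the identity. Then $Q$ has trace at most $4\theta^2N$. So some vector $h$ of an orthonormal basis of $U$ has $Q(h)\le8\theta^2D(h)$. If some $D_{ii}=0$, add a positive multiple of the identity to $D$ and let that multiple tend to 0. Compactness of the unit sphere gives the same conclusion.

For this $h$ we get $\Phi''\le(40\theta^2-2\beta)D(h)=0$. □

The moving rule takes $h$ from the lemma and scales it so that $\|h\|_\infty=1$. It chooses the sign of $h$ to make its inner product with the vector of live values nonnegative. It then adds $\tau h$ to the values and updates. Here $\tau$ is the largest number in $(0,\epsilon]$ that keeps all values in $[-1,1]$, and $\epsilon$ is given by the next lemma.

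**Lemma 2.9** *For a suitable $\epsilon=1/\mathrm{poly}(n,k)$, invariant (I3) holds throughout, and the moving rule is applied at most $2nk/\epsilon^2$ times. At the end every room has $\delta_r\le O(A\sqrt\ell)$.*

**Proof:** The sum of the squared values of all rings never decreases, and it is at most $nk$. A move with $\tau=\epsilon$ increases it by at least $\epsilon^2$. Any other move brings a ring to value $\pm1$, which happens at most $nk$ times. This bounds the number of moves.

Consider a move that starts with (I3) true, and view all quantities as functions of $\tau$ before the update. At $\tau=0$ each $w_r$ is less than 1, being at most a diagonal entry of $M$. Its exponent is quadratic in $\tau$, with first and second derivatives at most $L$ in absolute value. So for $\tau\le1/L$, the first three derivatives of $M$ have norm at most some $K=O(knL^4)$. Take $K\ge L$.

At $\tau=0$ the matrix $R$ has nonnegative entries, so $\|R\|\le\Phi\le2n$. That is, $\|M\|\le1-1/(2n)$. Hence for $\tau\le1/(4nK)$ we have $\|M\|\le1-1/(4n)$ and $\|R\|\le4n$. Differentiating $R$ three times then gives
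$$|\Phi'''|\le K_1:=13n(4n)^4K^3 .$$
Set $\epsilon=1/(kK_1)$. By Taylor's theorem and Lemmas 2.7 and 2.8, a move increases $\Phi$ by at most $K_1\epsilon^3/6$. All moves together increase it by at most $n/3$. So (I3) follows by induction.

At the end of each move, before the update, we have $\|M\|<1$. Hence every room that was medium during the move has $w_r<1$, that is,
$$\delta_r<\frac{\beta L+\ln(8kL)}{\theta}=64A\sqrt\ell+40\sqrt\ell\,\ln(8kL)=O(A\sqrt\ell).$$
Thus when a room is first small, either $\delta_r=0$ or this bound holds. After that $\delta_r$ changes by less than 64. □

Corollary 2.6, Lemma 2.9 and (1) prove Lemma 2.2, and hence Theorem 2.1.

## 3 Partial Orientations

We now allow (LP) to have any value.

**Theorem 3.1** *In polynomial time we can find a partial orientation with excess $O(\sqrt k)$ that orients at least as many edges as the value of (LP).*

**Proof:** Follow the proof of Theorem 2.1, treating "unoriented" as one more orientation of $e$. It has coefficient $1-y_e$ and contributes no load. In the initial rounding, give any lost weight to a true orientation.

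In place of Lemma 2.2, form a matrix with one column for each pair $(\pi,\pi')$, equal to the difference of their load vectors. Each column has norm at most $\sqrt{2k}$. By [11, Theorem 1.1], columns of norm at most 1 can be signed in polynomial time so that their sum has $\ell_\infty$-norm at most 8272. Choosing $\pi$ or $\pi'$ according to the sign puts every load within $O(\sqrt k)$ of the average. The opposite signs do the same, and one of the two choices orients at least the average number of edges. So the objective never decreases. □

For two days, extra seats are needed on only one of them. Write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the two capacities at $v$.

**Theorem 3.2** *Let $k=2$. In polynomial time we can orient at least as many edges as the value of (LP), so that each vertex $v$ has in-degree at most $\mathrm{in}(v)$ and out-degree at most $\mathrm{out}(v)+1$.*

**Proof:** We can assume $\mathrm{in}(v)$ is at most the degree of $v$. Give $v$ a set of $\mathrm{in}(v)$ *seats* and a set of $\mathrm{in}(v)$ *dummies*. An edge may take a seat at either end, and a dummy may take a seat at its own vertex. The sets of edges and dummies that can fill the seats exactly are the bases of a transversal matroid.

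An optimum LP solution fills the seats of $v$ fractionally with the edges directed into $v$. Fill the remainder fractionally with dummies. Integrality of bipartite matching shows that this gives a point of the base polytope.

Let $F_v$ consist of the edges and dummies at $v$. Its fractional weight is at most $\mathrm{in}(v)+\mathrm{out}(v)$. Apply Theorem 2.3 with $q=2$, giving weight 1 to edges and 0 to dummies. We get a base with enough edges and with at most $\mathrm{in}(v)+\mathrm{out}(v)+1$ elements of each $F_v$. Direct each edge of the base toward its seat. Exactly $\mathrm{in}(v)$ elements of $F_v$ are seated at $v$, so both bounds follow. □

The extra seat cannot be avoided, by the integrality gap example of [9].

## 4 Lower Bounds

**Theorem 4.1** *There is a constant $c_0>0$ such that, for every sufficiently large fixed $k$, each of the following distinctions is NP-hard.*

*(i) Either some complete orientation has excess 0, or every complete orientation has excess above $c_0k^{1/3}$. This holds for instances where (LP) has value $m$.*

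*(ii) Either some orientation of $m/2$ edges has excess 0, or every orientation of at least $m/2$ edges has excess above $c_0\sqrt k$. This holds for instances where (LP) has value at least $m/2$.*

### Set Splitting and a Sign Matrix

A *quad* is a set of four variables. A $\pm1$ assignment *balances* a quad if its four values sum to 0. A *system* consists of $n$ variables and nine partitions of them into quads. It is *good* if some assignment balances every quad. It is *bad* if every assignment leaves at least a fraction $\gamma$ of the quads unbalanced, where $\gamma$ is the constant of the next lemma. In this section $\ell$ is a new parameter.

**Lemma 4.2** *There is a constant $\gamma\in(0,1)$ such that, for every fixed $\ell$, it is NP-hard to distinguish good systems from bad ones among those where $4\ell$ divides $n$.*

**Proof:** We use a result of Spielman and Zhang [15, Lemma 3.2], based on Guruswami [12]. For some $\gamma_0>0$, given quads with each variable in at most three of them, it is NP-hard to decide whether all can be balanced or every assignment leaves a fraction $\gamma_0$ unbalanced.

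Discard unused variables, so there are at most four times as many variables as quads. A quad meets at most 8 others, so the quads split greedily into nine classes of disjoint quads. Take four disjoint copies of the instance. For each class and each variable it misses, add to the class the quad formed by the four copies of that variable. Each class is now a partition.

A balancing assignment $y$ extends to $(y,y,-y,-y)$. In the other case, a fraction $\gamma=\gamma_0/9$ of the quads is always unbalanced. Finally take $\ell$ disjoint copies of the result. □

We need a sign matrix whose discrepancy stays large even if the coloring changes a little from row to row. These changes will correspond to students who leave the LP support.

**Lemma 4.3** *There is a constant $\varepsilon\in(0,\gamma]$ such that, for all large $\ell$, some matrix $H\in\{\pm1\}^{\ell\times\ell}$ with rows $H_1,\dots,H_\ell$ has the following property. Let $u^1,\dots,u^\ell\in\{-4,\dots,4\}^\ell$. Suppose $u^1$ has at least $\gamma\ell/4$ nonzero entries and $\sum_{j<\ell}\|u^{j+1}-u^j\|_1\le\varepsilon\ell$. Then*
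$$\sum_j|H_j\cdot u^j|\ge\varepsilon\ell^{3/2}.$$

**Proof:** Choose $H$ uniformly at random. Let $\eta$ satisfy $6\eta/\sqrt\gamma=72^{-2}$, and put $\delta=\eta/192$. We will take $\varepsilon\le\min(\delta,\gamma)$.

Fix $u^1$. By Erdős's Littlewood–Offord bound [6], $H_j\cdot u^1$ takes any given value with probability at most $2/\sqrt{\gamma\ell}$. So for large $\ell$, the event $|H_j\cdot u^1|\le\eta\sqrt\ell$ has probability at most $72^{-2}$. It occurs in at least half the rows with probability at most $2^\ell72^{-\ell}$. There are at most $9^\ell$ choices of $u^1$. So with probability at least $1-4^{-\ell}$, all of them satisfy
$$\sum_j|H_j\cdot u^1|\ge\eta\ell^{3/2}/2. \tag{7}$$

Next fix $z\in\{\pm1\}^\ell$ and a set $J$ of at most $\varepsilon\ell$ columns. Read the numbers $z_jH_{jq}$, for $q\in J$, column by column. They are the steps of a simple random walk of length at most $\varepsilon\ell^2$. Let $a=\lceil\sqrt\ell\rceil$. *Mark* each time at which the walk reaches distance $a$ from its position at the previous mark, or from the origin if there is no previous mark.

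Extend the walk indefinitely, so that the gaps between marks are independent. By the maximal form of Hoeffding's inequality, a gap is at most $2\varepsilon\ell/\delta$ with probability at most $2e^{-\delta/(4\varepsilon)}$. If the original walk has at least $\delta\ell$ marks, then at least half of the first $\lceil\delta\ell\rceil$ gaps are this short. For a small enough constant $\varepsilon$, this has probability at most
$$\big(8e^{-\delta/(4\varepsilon)}\big)^{\delta\ell/2}\le16^{-\ell}.$$
There are at most $4^\ell$ choices of $(z,J)$. So we can fix $H$ such that (7) holds and every one of these walks has fewer than $\delta\ell$ marks.

Now take $u^1,\dots,u^\ell$ as in the lemma. Let $z_j$ be the sign of $H_j\cdot(u^j-u^1)$, and let $J$ be the set of coordinates that change with $j$. The array $(u^j_q-u^1_q)$ is supported on at most $\varepsilon\ell$ disjoint intervals of the columns in $J$. On each interval it is constant, with absolute value at most 8. Over an interval containing $i$ marks, the walk moves at most $a(i+2)$. Therefore
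$$\sum_j|H_j\cdot(u^j-u^1)|\le8a(\delta\ell+2\varepsilon\ell)\le48\delta\ell^{3/2}=\eta\ell^{3/2}/4 .$$
Subtracting this from (7) proves the lemma. □

### The Construction

Both reductions start from a system as in Lemma 4.2. Divide each of its nine partitions into $G=n/(4\ell)$ *panels* of $\ell$ quads. Number the panels of each partition by $[G]$, and the quads of each panel by $[\ell]$. In a bad system, for every assignment,

$(**)$ at least a fraction $\gamma/2$ of the $9G$ panels have at least $\gamma\ell/2$ unbalanced quads.

A *position* is a pair $(\nu,j)\in[9]\times[\ell]$. Number the positions $1,\dots,\lambda$ lexicographically, where $\lambda=9\ell$. Group the days into $\kappa=\lfloor k/2\rfloor$ pairs $\{p^+,p^-\}$, $p\in[\kappa]$, possibly with one day left over. We will choose $\ell$ so that $\lambda\le\kappa/2$.

There are two kinds of disciplines.

- A *main* discipline $(Z,\mu)$ exists for every $Z\subset[\kappa]$ with $|Z|=\lambda-1$ and every $\mu\in[G]$. Its capacity is 0 on both days of each pair in $Z$, and on the leftover day. Its other capacities are given below.
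- An *auxiliary* discipline $\langle D\rangle$ exists for every set $D$ of one or two days. Its capacity is $m$ on the days of $D$ and 0 on the other days.

There is a student $(P,i)$ for every variable $i$ and every set $P=\{p_1<\dots<p_\lambda\}\subset[\kappa]$. Consider a position $\tau=(\nu,j)$. Suppose that in partition $\nu$, variable $i$ lies in quad $q$ of panel $\mu$. Then the student takes the main discipline
$$v_\tau=(P\setminus\{p_\tau\},\ \mu).$$
For this student, let $a_\tau$ be the day $p_\tau^+$ if $H_{jq}=1$, and $p_\tau^-$ otherwise. Let $b_\tau$ be the other day of pair $p_\tau$. The student's remaining $k-\lambda$ disciplines are auxiliary, and are given below. For fixed $k$ the construction takes polynomial time.

Consider an orientation with excess at most $t\le k$. Call a student *misplaced* if one of the student's auxiliary disciplines is attended on a day of capacity 0. There are at most $k^2$ auxiliary disciplines, so at most $k^4$ students are misplaced.

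A *stray* is an attendance at a main discipline $(Z,\mu)$ on a day of a pair in $Z$. There are at most $\binom\kappa{\lambda-1}G\cdot2\lambda t$ strays. Also $\binom\kappa{\lambda-1}\big/\binom\kappa\lambda\le2\lambda/\kappa\le6\lambda/k$. So if $S_P$ denotes the number of strays of the students $(P,i)$ over all $i$, then
$$\text{the average of } S_P \text{ over all } P \text{ is at most } 972\,G\ell^2t/k. \tag{8}$$
Note that the number of sets $P$ is at least $2^\lambda$.

### Hardness of Approximation

**Proof of Theorem 4.1(i):** Take $\ell=\lfloor k^{2/3}\rfloor$. A main discipline $(Z,\mu)$ has capacity $2\ell$ on both days of every pair not in $Z$. Student $(P,i)$ takes $\langle\{d\}\rangle$ for each of the $k-2\lambda$ days $d$ outside the pairs of $P$. The student also takes the $\lambda$ disciplines $\langle\{b_\tau,a_{\tau+1}\}\rangle$, with indices modulo $\lambda$.

Each student has two natural orientations, in which all auxiliary disciplines are on permitted days. The first puts every $v_\tau$ on $a_\tau$, and the second puts every $v_\tau$ on $b_\tau$. Under these orientations, the two rooms of $(Z,\mu)$ in a pair $p\notin Z$ are used by exactly $4\ell$ students. These are the students with $P=Z\cup\{p\}$ and with $i$ in one particular panel.

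So giving both orientations weight $1/2$ shows that (LP) has value $m$. If an assignment $y$ balances every quad, use the first orientation when $y_i=1$ and the second when $y_i=-1$. Each quad then sends two students to each of the two rooms, and the excess is 0.

Now suppose the system is bad and some complete orientation has excess $t\le c_0k^{1/3}$. For large $k$ we have $2^\lambda\ge2k^4$, so at least half of the sets $P$ have no misplaced student. By (8), one of these has $S_P\le1944\,G\ell^2t/k$. Fix this $P$.

For student $(P,i)$, put $\xi_i(\tau)=1$ if $v_\tau$ is attended on $a_\tau$, and $\xi_i(\tau)=-1$ if it is attended on $b_\tau$. Otherwise put $\xi_i(\tau)=0$. In the last case the attendance is a stray, because auxiliary disciplines fill all days outside the pairs of $P$. If the student has $s_i$ strays, we claim
$$\sum_\tau|\xi_i(\tau+1)-\xi_i(\tau)|\le4s_i. \tag{9}$$
Each set $\{b_\tau,a_{\tau+1}\}$ holds its own auxiliary discipline and exactly one main discipline. So $(\xi_i(\tau),\xi_i(\tau+1))$ is never $(-1,1)$. If it is $(1,-1)$, that set holds a stray. Such terms therefore contribute at most $2s_i$. The terms involving a zero also contribute at most $2s_i$. This proves (9).

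If $s_i=0$, let $y_i$ be the constant value of $\xi_i$. Otherwise let $y_i=1$. For a panel, let $s$ be the sum of $s_i$ over its $4\ell$ variables. The average of $s$ over all panels is $S_P/G$. By $(**)$, some panel has at least $\gamma\ell/2$ quads unbalanced by $y$ and satisfies
$$s\le\frac2\gamma\cdot\frac{1944\,\ell^2t}k\le\frac{\varepsilon\ell}4,$$
provided $c_0\le\varepsilon\gamma/16000$.

Let this panel belong to partition $\nu$. Define $u^j_q$ as the sum of $\xi_i(\nu,j)$ over the variables $i$ of its quad $q$. Then $u^1$ has at least $\gamma\ell/2-s\ge\gamma\ell/4$ nonzero entries. By (9), $\sum_j\|u^{j+1}-u^j\|_1\le4s\le\varepsilon\ell$. So Lemma 4.3 applies.

At position $\tau=(\nu,j)$, all students of the panel take the same main discipline. Suppose $n^+$ of them attend it on $p_\tau^+$ and $n^-$ attend it on $p_\tau^-$. Then $H_j\cdot u^j=n^+-n^-$. Both $n^+$ and $n^-$ are at most $2\ell+t$, and the other $4\ell-n^+-n^-$ attendances are strays. So $|n^+-n^-|$ is at most $2t$ plus the number of these strays. Summing over $j$ gives
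$$\varepsilon\ell^{3/2}\le2t\ell+s. \tag{10}$$
Thus $\varepsilon\sqrt\ell\le2c_0k^{1/3}+\varepsilon/4$, which is false for large $k$. □

*Remark.* Use the same construction with $\ell=\lfloor\kappa/18\rfloor$ and a bad system. A complete orientation within the support of the half-integral LP solution has no strays and no misplaced students. So (10) holds with $s=0$, and the excess is $\Omega(\sqrt k)$. Any proof of Theorem 2.1 must therefore be able to leave the support of a given LP solution.

**Proof of Theorem 4.1(ii):** Take $\ell=\lfloor\kappa/18\rfloor$. Student $(P,i)$ takes $\langle\{d\}\rangle$ for every day $d$ other than $a_1,\dots,a_\lambda$. The student's natural orientation puts every $v_\tau$ on $a_\tau$. Give each room of a main discipline a capacity equal to half the load it gets when all students are oriented naturally. This is an integer, because that load is made up of whole quads.

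Weight $1/2$ on each natural orientation shows that (LP) has value at least $m/2$. If $y$ balances every quad, orient the students with $y_i=1$ naturally. This gives $m/2$ edges and excess 0.

Now suppose the system is bad, and at least $m/2$ edges are oriented with excess $t\le k$. Discard the misplaced students. For each $P$ define an assignment $y^P$ by setting $y_i^P=1$ if $(P,i)$ is still oriented, and $y^P_i=-1$ otherwise. A remaining student attends each $v_\tau$ either on $a_\tau$ or as a stray.

Fix $P$ and a panel of partition $\nu$. Let $u_q$ be the sum of $y^P$ over quad $q$ of the panel. Let $s_j$ be the number of strays of the panel's remaining students at position $\tau=(\nu,j)$. The number of these students with $a_\tau=p_\tau^\pm$, minus the capacity of the corresponding room, equals $(\mathbf 1\cdot u\pm H_j\cdot u)/4$. For both signs this is at most $t+s_j$. Averaging over $j$ gives
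$$\mathbf 1\cdot u+\frac1\ell\sum_j|H_j\cdot u|\ \le\ 4t+\frac4\ell\sum_js_j. \tag{11}$$

Average (11) over all $P$ and all $9G$ panels.

- At least $m/2-k^4$ students remain, and $m\ge2^\lambda$. So for large $k$ the first term averages at least $-8\ell k^4/m\ge-1$.
- By $(**)$, and Lemma 4.3 with every $u^j=u$, the second term averages at least $\gamma\varepsilon\sqrt\ell/2$.
- By (8), $\sum_js_j$ averages at most $108\ell^2t/k\le3\ell t$.

Hence $16t\ge\gamma\varepsilon\sqrt\ell/2-1$. Since $\ell=\Theta(k)$, we get $t>c_0\sqrt k$ for a small enough constant $c_0$. □

### Integrality Gap

Bad systems exist, since the reduction of Lemma 4.2 produces one from any negative instance. Applying the two constructions to a bad system gives lower bounds that need no complexity assumption. Combining them with Theorems 2.1 and 3.1 answers our question.

**Theorem 4.4** *Consider the least $t$ such that every $k$-uniform instance has an orientation with excess at most $t$ and with at least as many edges as the value of (LP). As $k\to\infty$, $t=\Theta(\sqrt k)$. If only instances with LP value $m$ are considered, then $t$ is $\Omega(k^{1/3})$ and $O(k^{1/3}\log^{4/3}k)$.*
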